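\documentclass{article}
\usepackage{geometry,microtype,amsmath,amssymb,amsthm}
\usepackage{natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SAM}{\mathrm{SAM}}

\begin{document}

\title{Sharpness-Aware Minimization Hallucinates Minimizers\\ from Random Initialization by Leaking Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) descends along a gradient computed after an ascent step of length $\rho$. Park et al.\ showed that it can stall at \emph{hallucinated minimizers}, where this gradient vanishes and the true gradient does not. Their theory is local and full-batch, and it leaves open whether training a network leads to such points. We prove that on nearly orthogonal high-dimensional data it does, with high probability over a random initialization, for arbitrary labels and any order of mini-batches. For GELU and SiLU networks with one hidden layer and a smooth hinge loss, SAM drives its own loss to zero, while the training loss never falls appreciably below that of a constant predictor. With the logistic loss, the same gap persists for exponentially many steps. The cause is label leaking: the ascent step writes the labels of the batch into the first layer, and the network learns to read them back. The failure sets in at radius of order $\sqrt{Bm/d}$, for batch size $B$, width $m$ and input dimension $d$. For fixed $B$ this order is sharp. We also prove convergence to hallucinated minimizers for ReLU networks with two or more hidden layers of increasing width and small random weights.
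\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM) is a popular way to train networks whose loss is stable under perturbations of the weights~\citep{foret}. It stands in for the problem $\min_\theta\max_{\|e\|\le\rho}f(\theta+e)$. Given a mini-batch $I$ with loss $f_I$, it moves to
\[
\theta^+:=\theta+\rho\,\frac{\nabla f_I(\theta)}{\|\nabla f_I(\theta)\|}
\]
and then updates $\theta$ with the gradient $\nabla f_I(\theta^+)$. We call $f_I^{\SAM}(\theta):=f_I(\theta^+)$ the \emph{SAM loss}.

\paragraph{Hallucinated minimizers.}
\citet{park} observed that this update stops whenever $\nabla f_I(\theta^+)=0$, which can happen far from every stationary point. They constructed such points from local maximizers of the loss, gave a condition for local attraction, and found numerical evidence for them in neural networks. They listed mini-batch training and nonsmooth architectures as open directions.

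The importance of this failure depends on whether training reaches it. Gradient descent also has bad fixed points, and it often avoids them. Mini-batching would seem to add protection, because one point must now deceive the perturbations of all batches at once.

\paragraph{A leak in the ascent step.}
SAM computes the perturbation from the labels of a batch and then tests the perturbed network on those same labels. It can therefore lower its loss in two ways: by predicting labels from inputs, or by decoding them from the perturbation. One decoder can serve every batch, however large the dataset is. We show that in high dimension SAM finds such a decoder before it learns anything useful, and then stops.

\paragraph{Our results.}
Our main result (Theorem~\ref{thm:main}) follows SAM from random initialization on a GELU or SiLU network, with all parameters trained and perturbed. It applies to radii in the window
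\[
C\sqrt{Bm/d}\ \le\ \rho\ \le\ c\sqrt{d/(Bm^3)},
\]
which contains any fixed $\rho>0$ once $d$ is large. The average SAM loss decays like $1/k$, while the training loss stays at or above the constant-predictor level, up to a small error. For hinge-type losses the iterates converge, and the limit is a hallucinated minimizer of every batch that is used infinitely often. On separable data, SGD and SAM with a small radius do fit the data, from the same initialization and with the same learning rates (Theorem~\ref{thm:small}). The shallow decoder uses the negative slope of GELU and SiLU. ReLU networks obtain a decoder from depth instead (Theorem~\ref{thm:relu}).

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{0pt}
\item We prove that mini-batch and full-batch SAM converge to hallucinated minimizers of neural networks from random initialization, with high probability.
\item We identify the mechanism. SAM simulates a multiplicative-weights algorithm that selects the neurons through which labels leak. Its loss can tend to zero on fresh examples with random labels.
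\item We locate the onset of the failure up to a constant factor, for fixed batch size and margin.
\item We prove the same failure for deep ReLU networks, and we show that one ReLU layer cannot leak at batch size one.
\end{itemize}

\subsection{Related work}

\paragraph{Theoretical analyses of SAM.}
General convergence results for SAM typically take a small or vanishing radius, or allow an error that grows with it~\citep{andriushchenko,si,khanh}. The setting closest to ours is that of \citet{chen}. They use near-orthogonality to show that the ascent step acts on each example mainly through its own gradient, and we use this idea too. Their output layer is fixed, and they prove that a radius proportional to $\sqrt{B/d}$ is beneficial. \citet{haas} show that when the width grows at fixed $d$, SAM effectively perturbs only the last layer. We work in the opposite regime, where the first layer takes almost all of the perturbation.

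\paragraph{Label leaking and multiplicative updates.}
The term \emph{label leaking} is due to \citet{kurakin}, who observed the effect for one-step adversarial perturbations of the inputs. Catastrophic overfitting~\citep{wong} is a related phenomenon. Our logarithmic potential comes from the analysis of Winnow~\citep{littlestone}. The proof of Theorem~\ref{thm:small} is a perceptron argument in the style of \citet{ji}.

\paragraph{Differences from prior work: convergence vs.\ existence.}
The existence theorems of \citet{park} assume an isolated local maximizer or a bounded local maximizer set. A loss that is convex in the output weights is locally constant in those weights at any local maximizer, so neither hypothesis holds for the networks studied here. Their attraction theorem also starts near a hallucinated minimizer. We make no landscape assumption and control the whole trajectory. To our knowledge, no earlier result shows that SAM reaches hallucinated minimizers from random initialization. Our limits have nonzero batch gradients, which separates them from the saddle points of \citet{kim} and \citet{compagnoni}. \citet{jacobson} report small SAM gradients and stalled training at large radii, and attribute both to flatness.

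\subsection{Notation and terminology}

The Euclidean and operator norms are written $\|\cdot\|$. For $u,v\in\R^m$ we put $\langle u,v\rangle_m:=\frac1m\sum_ju_jv_j$ and $\|u\|_m:=\langle u,u\rangle_m^{1/2}$. Scalar functions act entrywise, $\odot$ is the entrywise product, $t_\pm:=\max\{\pm t,0\}$, and $G$ is a standard normal variable.

The data $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, are fixed before the initialization is drawn. The labels are arbitrary. The inputs satisfy, for some $\mu\ge1/d$,
\[
\|x_i\|^2=d,\qquad |\langle x_i,x_l\rangle|\le\mu d\quad(i\ne l).
\]
For independent uniform points on the sphere, $\mu=O(\sqrt{\log n/d})$ with high probability.

The loss $\ell:\R\to[0,\infty)$ is convex, nonincreasing, $C^1$ and $1$-Lipschitz, as the logistic loss is. It is of \emph{hinge type} if $\ell(q)=0$ exactly when $q\ge1$. An example is the smooth hinge, with $\ell'(q)=-\min\{1,(1-q)_+\}$. For a network $h_\theta$, set
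\[
f_I(\theta):=\frac1{|I|}\sum_{i\in I}\ell(y_ih_\theta(x_i)),\qquad f:=f_{[n]},\qquad
f_{\rm const}:=\inf_{t\in\R}\frac1n\sum_{i=1}^n\ell(y_it).
\]
For balanced labels, $f_{\rm const}=\ell(0)$. Given batches $I_k\subseteq[n]$ of size $B$, the SAM iteration is
\begin{equation}\label{eq:sam}
\theta_{k+1}=\theta_k-\Lambda\nabla f_{I_k}(\theta_k^+).
\end{equation}
Here $\theta_k^+$ is computed from $I_k$, and $\Lambda$ is a diagonal matrix of nonnegative learning rates. We set $\theta^+=\theta$ if the batch gradient is zero.

\section{Convergence to hallucinated minimizers}\label{sec:main}

We apply the definition of \citet{park} to each batch.

\begin{definition}[Hallucinated minimizers]
A point $\theta$ is a \emph{hallucinated minimizer} of $f_I$ if it is a local minimizer of $f_I^{\SAM}$ with $\nabla f_I(\theta)\neq0$ and $\nabla f_I(\theta^+)=0$.
\end{definition}

Since $f_I\ge0$, it is enough to have $\nabla f_I(\theta)\ne0$ and $f_I^{\SAM}(\theta)=0$.

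\paragraph{The network.}
Let
\begin{equation}\label{eq:net}
h_\theta(x)=\sum_{j=1}^ma_j\,\sigma(\langle w_j,x\rangle+b_j).
\end{equation}
The parameters are initialized independently, with $w_j\sim N(0,I/d)$, $b_j\sim N(0,1)$ and $a_j$ uniform on $\{\pm\alpha/m\}$. The constant $\alpha>0$ satisfies $\ell'(4\alpha)<0$. This allows every $\alpha$ for the logistic loss and every $\alpha<1/4$ for hinge-type losses.

We assume that $\sigma$ is $C^2$, that $|\sigma(z)|\le|z|$, and that $\sigma'$, $\sigma''$ and $\sigma(z)-z_+$ are bounded in absolute value by some $L\ge1$. We also assume that
\begin{equation}\label{eq:dip}
\E\,\sigma'(\beta+G)<0\quad\text{for some }\beta\in\R.
\end{equation}
GELU and SiLU have all of these properties (Lemma~\ref{lem:act}).

\paragraph{Two training protocols.}
Define the \emph{effective radius}
\[
R:=\rho\sqrt{\frac{d}{Bm}}.
\]
It is the typical amount by which the ascent step moves a preactivation. The output weights have learning rate $\eta_a=\eta/m>0$. We treat two protocols, each with its own error parameter $\zeta$.
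\begin{itemize}
\item[(M)] \emph{Multiple passes.} The batches are arbitrary, $\eta_w\le\eta m/d$ and $\eta_b\le\eta m$. Put $\zeta:=1/R$.
\item[(S)] \emph{Single pass.} The batches are pairwise disjoint and $\eta_w=\eta_b=\eta_a$. Put $\zeta:=(\mu+1/n)\,d/(m^2R)$.
\end{itemize}
With equalities, (M) is the maximal update parametrization~\citep{yanghu,spectral}. Protocol (S) is plain SAM with one learning rate.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\sigma,\ell,\alpha$, with the following property. Run \eqref{eq:sam} under \textup{(M)} or \textup{(S)}, assume
\begin{equation}\label{eq:cond}
\max\Big\{\frac1R,\ \frac{RBm^2}{d},\ B\mu,\ \eta R,\ \zeta\Big\}\le c,
\end{equation}
and put $k_*:=\alpha^2/(2\eta\,\ell(cR))\in(0,\infty]$. With probability at least $1-Cne^{-cm}$ over the initialization, the following hold for every batch sequence allowed by the protocol.
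\begin{enumerate}
\item[(i)] At every iterate $1\le k\le k_*$,
\[
\frac1k\sum_{s<k}f^{\SAM}_{I_s}(\theta_s)\le\frac{2\alpha^2}{\eta k}.
\]
\item[(ii)] At every iterate $k\le k_*$,
\[
f(\theta_k)\ge f_{\rm const}-C\big(\zeta+\sqrt{\mu+1/n}\,\big).
\]
\item[(iii)] If $\ell$ is of hinge type, then $k_*=\infty$. Under \textup{(M)}, the iterates then converge to a point $\theta_\infty$. For every batch $I$ that occurs infinitely often, $\theta_\infty$ is a hallucinated minimizer of $f_I$ and $f_I^{\SAM}(\theta_\infty)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The complete argument is in Appendix~\ref{app:main}. Write $A=ma$, and let $z_i\in\R^m$ hold the preactivations of $x_i$.

The first layer dominates the gradient, and the inputs are nearly orthogonal. Hence each example in the batch sees
\[
z_i^+\approx z_i-\lambda_i\,y_i\,A\odot\sigma'(z_i),\qquad \lambda_i\asymp R.
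\]
At this scale $\sigma$ acts like a ReLU, so $y_i\sigma(z_i^+)\approx\lambda_i\,A\odot c_i$, where
\[
c_{ij}=\begin{cases}\ \ (\sigma'(z_{ij}))_-&\text{if }y_iA_j>0,\\ -(\sigma'(z_{ij}))_+&\text{if }y_iA_j<0.\end{cases}
\]
The descent step on the output layer is therefore multiplicative:
\[
A_j\leftarrow A_j\Big(1+\sum_{i\in I}\tau_ic_{ij}\Big).
\]
Here $\tau_i\ge0$ is proportional to the size of the loss derivative of example $i$ at $\theta^+$. Let $T$ be the sum of all the $\tau_i$ so far.

Averaging $c_{ij}$ over the sign of $A_j$ gives $-\sigma'(z_{ij})/2$, \emph{whatever the label is}. By \eqref{eq:dip}, a constant fraction of the neurons have negative mean slope. The geometric mean of their weights grows with $T$, so $\|A\|_m$ is large if $T$ is large. On the other hand, $\|A\|_m$ can grow at this rate only through examples with large positive perturbed margin, and those examples give almost no gradient. So $T$ stays bounded, and the same norm estimate bounds the sum of the SAM losses.

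Under (M), the preactivations move by only $O(T/R)$ in total. The output weights stay bounded and the features stay close to random ones, which gives (ii).
\end{proof}

\paragraph{Mini-batches give no protection.}
If the batches are drawn uniformly at random, then almost surely (iii) applies to all $\binom nB$ of them. For $B=n$, it gives a hallucinated minimizer of $f$ in exactly the sense of \citet{park}. For the logistic loss, $k_*\ge\alpha^2e^{cR}/(2\eta)$.

\paragraph{Any fixed radius suffices.}
Fix $\rho$ and $B$, take random spherical inputs, and let $m$ be a large multiple of $\log n$. Under (M) with $\eta\le c/R$, condition \eqref{eq:cond} holds once $d$ exceeds a large multiple of $\log^3n$. So a network with $O(d^{4/3})$ parameters reaches zero SAM loss on $\exp(\Omega(d^{1/3}))$ arbitrarily labeled examples.

\paragraph{The SAM loss can fall below the Bayes risk.}
Fix $\rho$ and $B$ again and use (S), with random spherical inputs, $n=d^2$, $m=\lceil\log^2d\rceil$ and $\eta=c/R$. Let the labels be independent fair signs. No predictor has expected loss below $\ell(0)$ on a fresh example. Yet as $d\to\infty$, the SAM loss averaged over the single pass tends to zero in probability. The points $\theta_k^+$ thus need not be near any minimizer of $f$, since each has to fit only its own batch.

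\section{The roles of the radius and the activation}\label{sec:more}

\subsection{Small radii do not hallucinate}

The failure in Theorem~\ref{thm:main} occurs on problems that the same network solves at a smaller radius. We say that the data have \emph{margin} $\gamma\in(0,1]$ if some unit vector $u$ satisfies $y_i\langle u,x_i\rangle\ge\gamma\sqrt d$ for all $i$.

\begin{theorem}\label{thm:small}
Let $\sigma$ be GELU or SiLU, let $\ell$ be of hinge type, let $m^2\le d$, and let the data have margin $\gamma$. There are constants $c,C>0$, depending only on $\sigma$ and $\alpha$, for which the following holds. Assume
\[
0\le\rho\le c\gamma\sqrt{m/d},\qquad\eta\le\tfrac14,\qquad\eta_w\le c\gamma^4\eta m/d,\qquad\eta_b\le c\gamma^4\eta m.
\]
With probability at least $1-Cne^{-c\gamma^2m}$, for every batch sequence that uses each example infinitely often, the iterates converge and
\[
f(\theta_\infty)\le C\gamma^{-1}\rho\sqrt{d/m}.
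\]
In particular, SGD $(\rho=0)$ converges to a global minimizer of $f$.
\end{theorem}

The proof is in Appendix~\ref{app:small}.

\paragraph{The threshold has order $\sqrt{m/d}$.}
Take balanced labels and $x_i=\sqrt d\,(\gamma y_iu+\sqrt{1-\gamma^2}\,\xi_i)$, where the $\xi_i$ are independent uniform unit vectors orthogonal to $u$. These data have margin $\gamma$, and $\mu=\gamma^2+O(\sqrt{\log n/d})$ with high probability. Fix $B$ and $\varepsilon>0$, and then fix a sufficiently small $\gamma$. Let $n\to\infty$ with $\log n=o(m)$ and $m^2=o(d)$, and draw the batches uniformly. Use the learning rates of Theorem~\ref{thm:small}, which satisfy (M), with a sufficiently small constant $\eta$. The two theorems give constants $0<c_1<C_1$ such that, with probability tending to one,
\[
f(\theta_\infty)\le\varepsilon\quad\text{if }\rho\le c_1\sqrt{m/d},
\qquad\quad
f(\theta_\infty)\ge\ell(0)-\varepsilon\quad\text{if }\rho=C_1\sqrt{m/d}.
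\]
In the second case the SAM loss of the limit is zero on every batch.

The min--max problem itself is solvable here at every radius. Take two neurons with $(w_j,a_j)=\pm(tu,t)$ and set all other parameters to zero. For large $t$, the loss vanishes on the whole ball of radius $\rho$. The failure is therefore due to the one-step approximation.

\subsection{Deep ReLU networks also hallucinate}

With one hidden layer and batch size one, a ReLU network cannot leak.

\begin{proposition}\label{prop:mono}
In \eqref{eq:net}, let $\sigma$ be the ReLU, or any differentiable, nonnegative and nondecreasing function. If $|I|=1$, then $f_I^{\SAM}(\theta)\ge f_I(\theta)$ for all $\theta$ and $\rho$.
\end{proposition}

\begin{proof}
We have $\theta^+=\theta-ty\nabla_\theta h_\theta(x)$ for some $t\ge0$. Thus $z_j^+=z_j-t(d+1)ya_j\sigma'(z_j)$, and monotonicity gives $ya_j\sigma(z_j^+)\le ya_j\sigma(z_j)$. Therefore
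\[
ya_j^+\sigma(z_j^+)=ya_j\sigma(z_j^+)-t\sigma(z_j)\sigma(z_j^+)\le ya_j\sigma(z_j).
\]
Sum over $j$ and use that $\ell$ is nonincreasing.
\end{proof}

A second hidden layer removes this protection. Consider $D\ge2$ hidden layers of widths $m_1,\dots,m_D$:
\[
z^1=Wx+b^1,\qquad z^t=V^t(z^{t-1})_++b^t\quad(2\le t\le D),\qquad h_\theta(x)=a^\top(z^D)_+.
\]
The biases are initialized from $N(0,1)$ and the weights from $N(0,s^2/\text{fan-in})$, all independently. The matrix $W$ has learning rate at most $\eta/d$, and every other parameter has learning rate $\eta>0$. The derivative of the ReLU at zero is taken to be zero.

\begin{theorem}\label{thm:relu}
Let $\ell$ be of hinge type, $D\ge2$ and $\delta\in(0,1/2)$. Suppose that each width is sufficiently large in terms of $D$, $\delta$ and the preceding widths. Fix $n$, and then a sufficiently small $s>0$. For every $\rho>0$ there is $c>0$ such that, if
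\[
\max\{1/d,\ \mu,\ \eta\sqrt d\}\le c,
\]
then the following hold with probability at least $1-\delta$, for every $B\le n$ and every batch sequence.
\begin{enumerate}
\item[(i)] The iterates converge. For every batch $I$ that occurs infinitely often, the limit is a hallucinated minimizer of $f_I$ with zero SAM loss.
\item[(ii)] $|h_{\theta_k}(x_i)|\le\delta$ for all $k$ and $i$. In particular, $f(\theta_k)\ge\ell(0)-\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:relu}.

\paragraph{Interpretation.}
The ascent direction depends only on the neurons that are active on the unperturbed data. The perturbation switches on other neurons, and these learn to read the label without affecting the ascent direction. The proof shows that the decoder is complete before training has erased the gradient that carries the label.

\section{Conclusion}

On high-dimensional data, hallucinated minimizers can be the typical outcome of training with SAM. Mini-batching does not prevent this, and the radius can be small compared with the norm of the weights. The mechanism is the reuse of the same labels in the ascent and descent steps.

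Our results have limits. They need nearly orthogonal inputs, random biases and a small output layer, and Theorem~\ref{thm:main} needs $d\gtrsim Bm^2$. The constants are not optimized, and Theorem~\ref{thm:relu} is qualitative. We do not treat momentum or weight decay, we report no experiments, and we do not claim that leaking explains the \texttt{Tanh} experiment of \citet{park}. It remains open how much of the decrease in the SAM loss is due to leaking in practical training.

\appendix

\section{Omitted details for Section~\ref{sec:main}}\label{app:main}

Put $A=ma$ and $z_i=(\langle w_j,x_i\rangle+b_j)_{j\le m}$, so that $h_\theta(x_i)=\langle A,\sigma(z_i)\rangle_m$. A first subscript $k$ marks the step, and we drop it within a single step. A superscript $+$ marks a quantity evaluated at $\theta^+$. For $i$ in the current batch $I$, let
\[
p_i:=-\ell'(y_ih_\theta(x_i)),\qquad q_i^+:=y_ih_{\theta^+}(x_i),\qquad r_i:=-\ell'(q_i^+),\qquad\bar r:=\frac1B\sum_{i\in I}r_i.
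\]
Then $p_i,r_i\in[0,1]$. Let $K_{il}:=(\langle x_i,x_l\rangle+1)/(d+1)$, so that $K_{ii}=1$ and $|K_{il}|\le2\mu$ for $i\ne l$.

In this appendix, $C$ depends only on $\sigma,\ell,\alpha$ and may change from line to line. It never depends on $c$. The constant $c\le1/4$ is chosen last.

\subsection{The activation and the initialization}

\begin{lemma}\label{lem:act}
GELU and SiLU satisfy the assumptions of Section~\ref{sec:main}.
\end{lemma}

\begin{proof}
The bounds are immediate from the formulas $z\Phi(z)$ and $zS(z)$, where $\Phi$ is the normal distribution function and $S(z)=1/(1+e^{-z})$. It remains to check \eqref{eq:dip}.

For GELU, $\sigma'(z)=\Phi(z)+z\varphi(z)$ with $\varphi=\Phi'$. Gaussian convolution gives $\E\sigma'(\beta+G)=\Phi(t)+t\varphi(t)/2$, where $t=\beta/\sqrt2$. This is negative at $t=-2$, because $\Phi(-2)<\varphi(2)/2$.

For SiLU, $\sigma'=S+zS(1-S)$, so $|\sigma'(z)|\le e^z(1+|z|)$. By dominated convergence, $\beta^{-1}e^{-\beta}\,\E\sigma'(\beta+G)\to\E e^G>0$ as $\beta\to-\infty$.
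\end{proof}

Let $J$ be the set of neurons whose initial bias $\beta$ satisfies the inequality in \eqref{eq:dip}. Define $c_i\in\R^m$ from the initialization by
\[
c_{ij}:=(\sigma'(z_{0,ij}))_-\ \text{ if }y_iA_{0,j}>0,\qquad c_{ij}:=-(\sigma'(z_{0,ij}))_+\ \text{ otherwise}.
\]
Checking the two cases shows that, for every $\hat A$ with the same signs as $A_0$,
\begin{equation}\label{eq:identity}
y_i\big(-y_i\,\hat A\odot\sigma'(z_{0,i})\big)_+=\hat A\odot c_i.
\end{equation}

\begin{lemma}\label{lem:init}
Let $\bar y=\frac1n\sum_iy_i$. There are $\kappa\in(0,L]$ and $\nu>0$, depending only on $\sigma$, such that with probability at least $1-Cne^{-m/C}$,
\begin{gather}
\frac1m\sum_{j\in J}c_{ij}\ge\kappa,\qquad\|\sigma'(z_{0,i})\|_m\ge\nu,\qquad\|z_{0,i}\|_m\le\frac32\qquad\text{for all }i,\label{eq:init1}\\
\Big\|\frac1n\sum_i(y_i-\bar y)\sigma(z_{0,i})\Big\|_m\le4L\sqrt{\mu+1/n}.\label{eq:init2}
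\end{gather}
\end{lemma}

\begin{proof}
The neurons are independent, and given $b_j$, the variable $z_{0,ij}$ has the law of $b_j+G$. Averaging over the sign of $A_{0,j}$ gives
\[
\E[\mathbf 1_{j\in J}\,c_{ij}]=\tfrac12\,\E\big[(\E[\sigma'(b_j+G)\mid b_j])_-\big]=:2\kappa.
\]
This is positive, because the inequality in \eqref{eq:dip} holds on a nonempty open set. Put $\nu^2:=\frac12\E\sigma'(\sqrt2G)^2>0$. Hoeffding's inequality gives the first two bounds in \eqref{eq:init1}. The third is a chi-square tail bound, since $\E z_{0,ij}^2=2<9/4$. Take a union bound over $i$.

Let $X_j$ be the $j$th entry of the vector in \eqref{eq:init2}. Given $b_j$, it has mean zero, because $\sum_i(y_i-\bar y)=0$. Its gradient with respect to the standard Gaussian vector $\sqrt d\,w_j$ is
\[
\frac1{n\sqrt d}\sum_i(y_i-\bar y)\sigma'(z_{0,ij})x_i,
\]
whose squared norm is at most $v:=4L^2(\mu+1/n)$. Gaussian concentration~\citep[Theorem~5.5]{blm} gives $\E e^{tX_j}\le e^{t^2v/2}$ for all real $t$. Averaging over $t\sim N(0,1/(2v))$ yields $\E e^{X_j^2/(4v)}\le\sqrt2$. By Markov's inequality, $\Pr(\|X\|_m^2>4v)\le(\sqrt2/e)^m$.
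\end{proof}

The rest of the proof is deterministic and takes place on this event.

\subsection{The multiplicative process}

Given numbers $\tau_{k,i}\ge0$ for $i\in I_k$, put $\tau_k:=\sum_i\tau_{k,i}$ and $T_k:=\sum_{s<k}\tau_s$. Define
\[
\hat A_0:=A_0,\qquad\hat A_{k+1}:=\hat A_k+\sum_{i\in I_k}\tau_{k,i}\,\hat A_k\odot c_i.
\]

\begin{lemma}\label{lem:winnow}
Suppose $\tau_s\le\tau_*:=\kappa/(2L^2)$ for all $s<k$. Then $\hat A_k$ has the signs of $A_0$, and
\[
\alpha e^{-2LT_k}\le|\hat A_{k,j}|\le\alpha e^{LT_k},\qquad\|\hat A_k\|_m^2\ge\alpha^2\kappa T_k.
\]
\end{lemma}

\begin{proof}
Step $s$ multiplies entry $j$ by $1+t_j$, where $t_j=\sum_i\tau_{s,i}c_{ij}$ and $|t_j|\le L\tau_s\le1/2$. Since $e^{-2|t|}\le1+t\le e^{|t|}$ for $|t|\le1/2$, the signs and the entrywise bounds follow. On this range we also have $\log(1+t)\ge t-t^2$. So \eqref{eq:init1} gives
\[
\frac1m\sum_{j\in J}\log(1+t_j)\ge\kappa\tau_s-L^2\tau_s^2\ge\frac{\kappa\tau_s}2.
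\]
Put $u_j=\log(|\hat A_{k,j}|/\alpha)$. Then $\|\hat A_k\|_m^2/\alpha^2\ge\frac1m\sum_{j\in J}e^{2u_j}\ge\frac2m\sum_{j\in J}u_j\ge\kappa T_k$.
\end{proof}

\subsection{One step of SAM}

We couple this process to SAM. At a step with nonzero batch gradient, set
\begin{equation}\label{eq:tau}
N:=B\|\nabla f_{I_k}(\theta_k)\|,\qquad\lambda:=\frac{\rho(d+1)}{mN},\qquad\tau_{k,i}:=\frac{\eta\lambda p_ir_i}{B}.
\end{equation}
Let $E_k:=\|A_k-\hat A_k\|_m$. Fix the constants
\[
T_*:=\frac9\kappa,\qquad\omega:=\frac{\alpha\nu}2e^{-2LT_*},\qquad\delta:=\min\Big\{\alpha,\ \frac12,\ \frac{\omega}{L(1+\alpha e^{LT_*})}\Big\}.
\]
Under (M), every example is called \emph{available} at every step. Under (S), the examples available at step $k$ are those outside $I_0\cup\dots\cup I_{k-1}$. The induction hypothesis $(\mathrm H_k)$ consists of three statements:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\tau_s$ is defined and at most $\tau_*$ for all $s<k$, and $T_k\le T_*$;
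\item $\|A_k\|_m\le2\alpha$ and $E_k\le\delta$;
\item $\|z_{k,i}-z_{0,i}\|_m\le\delta$ for every $i$ available at step $k$.
\end{itemize}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:cond} and $(\mathrm H_k)$. Then $\|\nabla f_I(\theta_k)\|\ge C^{-1}\sqrt{d/(Bm)}$ for every batch $I$ of $B$ available examples, and
\begin{gather}
\tau_k\le Cc,\qquad\eta\bar r_k\le C\tau_k/R,\label{eq:s1}\\
E_{k+1}\le(1+L\tau_k)E_k+C\tau_k\big(c+\max_{i\in I_k}\|z_{k,i}-z_{0,i}\|_m\big),\label{eq:s2}\\
\|A_{k+1}\|_m^2+2\eta f_{I_k}(\theta_k^+)\le\|A_k\|_m^2+2\eta\,\ell(cR)+Cc\,\tau_k,\label{eq:s3}\\
\|z_{k+1,l}-z_{k,l}\|_m\le C\zeta\tau_k\quad\text{for every $l$ available at step $k+1$}.\label{eq:s4}
\end{gather}
The bound \eqref{eq:s4} also holds on average over all $l\in[n]$.
\end{lemma}

\begin{proof}
\emph{The gradient.} For available $i$ we have $\|\sigma(z_i)\|_m\le\|z_i\|_m\le2$. Hence $|h_\theta(x_i)|\le4\alpha$ and $p_i\ge-\ell'(4\alpha)>0$. Put $v_i:=A\odot\sigma'(z_i)$ and $\hat v_i:=\hat A\odot\sigma'(z_{0,i})$. Lemma~\ref{lem:winnow} and \eqref{eq:init1} give $\|\hat v_i\|_m\ge2\omega$ and
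\begin{equation}\label{eq:v}
\|v_i-\hat v_i\|_m\le LE_k+L\alpha e^{LT_*}\|z_i-z_{0,i}\|_m\le\omega.
\end{equation}
Thus $\omega\le\|v_i\|_m\le2\alpha L$. Separating the two layers of the gradient,
\[
B^2\|\nabla f_I(\theta)\|^2=\frac{d+1}m\sum_{i,l\in I}K_{il}\,p_ip_ly_iy_l\langle v_i,v_l\rangle_m+m\Big\|\sum_{i\in I}p_iy_i\sigma(z_i)\Big\|_m^2.
\]
Since $2B\mu\le1/2$, the eigenvalues of $(K_{il})_{i,l\in I}$ lie in $[1/2,3/2]$. So the first term is within a constant factor of $dB/m$. The second is at most $4mB^2\le4dB/m$, because \eqref{eq:cond} implies $Bm^2\le d$. This proves the gradient bound and shows that $R/C\le\lambda\le CR$. Now \eqref{eq:s1} follows from \eqref{eq:tau} and $\eta R\le c$.

\emph{The ascent step.} From here on $I=I_k$. For $i\in I$,
\[
z_i^+=z_i-\lambda\sum_{l\in I}K_{il}\,p_ly_lv_l,\qquad A^+=A-\frac{\lambda m^2}{d+1}\sum_{l\in I}p_ly_l\sigma(z_l).
\]
Therefore
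\begin{equation}\label{eq:asc}
\|A^+-A\|_m\le\frac{CRBm^2}d\le Cc,\qquad
\big\|\sigma(z_i^+)-\lambda p_i(-y_iv_i)_+\big\|_m\le L+2+C\lambda B\mu\le Cc\,\lambda p_i.
\end{equation}
In particular, $\|\sigma(z_i^+)\|_m\le C\lambda p_i$. Combining \eqref{eq:asc} with \eqref{eq:identity} and \eqref{eq:v},
\[
y_i\sigma(z_i^+)=\lambda p_i(\hat A\odot c_i+e_i),\qquad\|e_i\|_m\le LE_k+Cc+C\|z_i-z_{0,i}\|_m.
\]

\emph{The output layer.} The descent step is
\[
A_{k+1}-A=\frac\eta B\sum_{i\in I}r_iy_i\sigma(z_i^+)=\sum_{i\in I}\tau_{k,i}(\hat A\odot c_i+e_i),
\]
which proves \eqref{eq:s2}. It also gives $\|A_{k+1}-A\|_m^2\le C\tau_k^2\le Cc\,\tau_k$. By \eqref{eq:asc}, we have $y_i\langle A,\sigma(z_i^+)\rangle_m\le q_i^+ +Cc\,\lambda p_i$. Expanding the square,
\[
\|A_{k+1}\|_m^2\le\|A\|_m^2+\frac{2\eta}B\sum_{i\in I}r_iq_i^+ +Cc\,\tau_k.
\]
Convexity of $\ell$ gives $r_iq_i^+\le\ell(cR)-\ell(q_i^+)+cRr_i$. Since $\eta R\bar r\le C\tau_k$, this proves \eqref{eq:s3}.

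\emph{The hidden layer.} For every $l\in[n]$,
\begin{equation}\label{eq:drift}
z_{k+1,l}-z_{k,l}=\frac1B\sum_{i\in I}r_iy_i\,\frac{\eta_w\langle x_i,x_l\rangle+\eta_b}m\;A^+\odot\sigma'(z_i^+),
\end{equation}
and $\|A^+\odot\sigma'(z_i^+)\|_m\le C$. Under (M), the fraction inside the sum is at most $2\eta$ in absolute value. Under (S), it equals $\eta(d+1)K_{il}/m^2$. In that case $|K_{il}|\le2\mu$ for $l\notin I$, and $\frac1n\sum_l|K_{il}|\le2\mu+1/n$. With \eqref{eq:s1}, these bounds give \eqref{eq:s4} and its averaged form.
\end{proof}

\subsection{Full proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The induction.} Clearly $(\mathrm H_0)$ holds. Suppose $(\mathrm H_0),\dots,(\mathrm H_k)$ hold and $k+1\le k_*$. For small $c$, \eqref{eq:s1} gives $\tau_k\le\tau_*\le1$, so $T_{k+1}\le T_*+1$. Summing \eqref{eq:s4} gives
\[
\|z_{s,i}-z_{0,i}\|_m\le C\zeta\le Cc\qquad\text{for all $s\le k+1$ and all $i$ available at step $s$}.
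\]
Hence \eqref{eq:s2} becomes $E_{s+1}\le(1+L\tau_s)E_s+Cc\,\tau_s$. Since $E_0=0$, it follows that
\[
E_{k+1}\le Cc\,T_{k+1}e^{LT_{k+1}}\le Cc.
\]
For small $c$, both of these bounds are at most $\delta$. Next, sum \eqref{eq:s3} and use $2\eta(k+1)\ell(cR)\le\alpha^2$. For small $c$,
\begin{equation}\label{eq:energy}
\|A_{k+1}\|_m^2+2\eta\sum_{s\le k}f_{I_s}(\theta_s^+)\le2\alpha^2+Cc\le3\alpha^2.
\end{equation}
Thus $\|A_{k+1}\|_m\le2\alpha$ and $\|\hat A_{k+1}\|_m\le2\alpha+\delta\le3\alpha$. Lemma~\ref{lem:winnow} now gives $T_{k+1}\le9/\kappa=T_*$. This proves $(\mathrm H_{k+1})$, and none of the requirements on $c$ depends on $k$.

\emph{Part (i)} follows from \eqref{eq:energy}.

\emph{Part (ii).} Put $\Delta:=\frac1n\sum_i(y_i-\bar y)h_{\theta_k}(x_i)$. By $\|A_k\|_m\le2\alpha$, \eqref{eq:init2} and the averaged form of \eqref{eq:s4},
\[
|\Delta|\le C\big(\sqrt{\mu+1/n}+\zeta\big).
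\]
Let $\pi_\pm$ be the class frequencies. Let $h_\pm$ be the class means of $h_{\theta_k}(x_i)$, taken to be zero for an empty class, and let $\bar h$ be the overall mean. Then $\Delta=2\pi_+\pi_-(h_+-h_-)$ and $\sum_\pm\pi_\pm|h_\pm-\bar h|=|\Delta|$. Jensen's inequality and the Lipschitz bound on $\ell$ give
\[
f(\theta_k)\ge\sum_\pm\pi_\pm\ell(\pm h_\pm)\ge\sum_\pm\pi_\pm\ell(\pm\bar h)-|\Delta|\ge f_{\rm const}-|\Delta|.
\]

\emph{Part (iii).} Since $cR\ge1$, we have $\ell(cR)=0$ and $k_*=\infty$. So $T_k\le T_*$ for all $k$, and \eqref{eq:s1} gives $\sum_k\bar r_k<\infty$. The vectors $A^+$ and $\sigma(z_i^+)$ are bounded uniformly in $k$. Hence $\|\theta_{k+1}-\theta_k\|$ is at most a fixed multiple of $\bar r_k$, and $\theta_k$ converges.

The gradient bound in Lemma~\ref{lem:step} passes to the limit. So for every batch $I$ we have $\nabla f_I(\theta_\infty)\neq0$, and $f_I^{\SAM}$ is continuous at $\theta_\infty$. By \eqref{eq:energy}, $f_{I_k}^{\SAM}(\theta_k)\to0$. If $I$ occurs infinitely often, it follows that $f_I^{\SAM}(\theta_\infty)=0$.
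\end{proof}

\section{Omitted details for Section~\ref{sec:more}}

We keep the symbols $p_i$, $q_i^+$, $r_i$, $\bar r$ and $K_{il}$ from Appendix~\ref{app:main}.

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

\begin{proof}
Let $g_j:=\sqrt d\,\langle w_{0,j},u\rangle$, which is standard normal. Both activations satisfy $\sigma'(z)+\sigma'(-z)=1$, so $\E\sigma'(z_{0,ij})=1/2$. Gaussian integration by parts gives
\[
\E[y_ig_j\sigma(z_{0,ij})]=\frac{y_i\langle u,x_i\rangle}{2\sqrt d}\ge\frac\gamma2.
\]
These products are subexponential. By Bernstein's inequality, with the stated probability we have $\|g\|_m\le2$ and, for all $i$, $\|z_{0,i}\|_m\le3/2$ and $y_i\langle g,\sigma(z_{0,i})\rangle_m\ge\gamma/4$. Put $A^*:=16g/\gamma$ and $\delta:=\gamma/(64L)$.

Let $R_1:=\rho\sqrt{(d+1)/m}$, which is at most $\delta$ for small $c$. Any perturbation of length at most $\rho$ satisfies $\|z_i^+-z_i\|_m\le R_1$ and $\|A^+-A\|_m\le\rho\sqrt m\le R_1$.

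We show by induction that $\|z_{k,i}-z_{0,i}\|_m\le\delta$ for all $k$ and $i$. At a step where this holds, $\|\sigma(z_i^+)\|_m\le2$ and
\[
y_i\langle A^*,\sigma(z_i^+)\rangle_m\ge4-\frac{32}\gamma\cdot2L\delta=3.
\]
If $r_i>0$, then $q_i^+<1$, so $y_i\langle A,\sigma(z_i^+)\rangle_m\le1+2R_1\le2$. Therefore
\[
\|A_{k+1}-A^*\|_m^2\le\|A_k-A^*\|_m^2-2\eta\bar r_k+4\eta^2\bar r_k^2\le\|A_k-A^*\|_m^2-\eta\bar r_k.
\]
If the claim holds through step $k$, this gives $\sum_{s\le k}\eta\bar r_s\le C/\gamma^2$ and $\|A_s\|_m\le C/\gamma$ for $s\le k+1$. By \eqref{eq:drift},
\[
\|z_{k+1,i}-z_{0,i}\|_m\le Cc\,\gamma^4\cdot\gamma^{-2}\cdot\gamma^{-1}\le\delta
\]
for small $c$. This closes the induction.

Since $\sum_k\bar r_k<\infty$, the iterates converge. Convexity gives $\ell(q_i^+)\le r_i(1-q_i^+)$, and $q_i^+$ is bounded. So $\ell(q_i^+)\to0$ along the steps that use example $i$. Finally, $|q_i^+-y_ih_\theta(x_i)|\le2R_1+L\|A\|_mR_1\le CR_1/\gamma$. Hence $\ell(y_ih_{\theta_\infty}(x_i))\le CR_1/\gamma$ for every $i$.
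\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Here $C$ depends only on $D$. We choose parameters in the order
\[
\varepsilon_1,\quad\varepsilon,\quad m_1,\dots,m_D,\quad\beta,\quad s,\quad c.
\]
The numbers $\varepsilon_1,\varepsilon\le1/10$ depend only on $D$ and $\delta$. The widths satisfy $m_{t-1}/m_t\le\varepsilon$, among other conditions. Only $c$ depends on $\rho$. Put
\[
\chi:=2^{1-D},\qquad\kappa:=1-2\chi(1-1/\pi)>0,\qquad\Gamma:=\sqrt{\chi m_1/4}.
\]

\paragraph{Normalization.}
Let $Q^t:=s^{-1}\sqrt{m_{t-1}/m_t}\,V^t$ and $A:=s^{-1}\sqrt{m_D}\,a$. Their initial entries are $N(0,1/m_t)$ and $N(0,1)$, respectively. Let $M^t$ be the diagonal matrix that indicates the positive entries of the initial bias $b_0^t$. Define
\[
\Psi(v):=\big(Q^D(\cdots(Q^2v)_+\cdots)\big)_+,\qquad P:=M^1(Q^2)^\top M^2\cdots(Q^D)^\top M^D,\qquad g:=PA.
\]
Put $\varsigma:=s^D/\sqrt{m_1}$. With their biases removed, the layers above the first compute $v\mapsto\varsigma A^\top\Psi(v)$. If $x_i$ has activation patterns $M^1,\dots,M^D$, then the gradient of $h_\theta(x_i)$ with respect to $z_i^1$ is $\varsigma g$. For $y=\pm$, set
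\[
\xi_y:=(-yg_0)_+,\qquad\psi_y:=\Psi_0(\xi_y),\qquad F(v):=A_0^\top\Psi_0(v).
\]
Then $g_0=\xi_--\xi_+$, and the vectors $\xi_+$ and $\xi_-$ have disjoint supports.

\begin{lemma}\label{lem:reluinit}
If $\varepsilon_1$ is small enough and the widths are successively large enough, then the following hold with probability at least $1-\delta/2$, for both values of $y$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\|Q_0^t\|\le2$ for all $t$, $\|A_0\|\le2\sqrt{m_D}$, and $\big|\|\xi_y\|-\Gamma\big|\le\varepsilon\Gamma$;
\item[(b)] $\|P_0\psi_y-\chi^2\xi_y\|\le\varepsilon\Gamma$;
\item[(c)] $\|\psi_y\|^2\ge(\chi-\varepsilon)\Gamma^2$ and $\psi_+^\top\psi_-\le(\chi\kappa+\varepsilon)\Gamma^2$;
\item[(d)] $yF(\xi_y)\ge-(\chi+\varepsilon)\Gamma^2$;
\item[(e)] $|F(v)-F(v')|\le\Gamma^2/200$ whenever $\|v\|,\|v'\|\le2\Gamma$ and $\|v-v'\|\le\varepsilon_1\Gamma$.
\end{enumerate}
\end{lemma}

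\begin{proof}
Fix $m_{t-1}$ and let $m_t\to\infty$. Write $Q=Q_0^t$ and $M=M^t$, and let $q$ be a standard Gaussian vector. The law of large numbers gives
\[
Q^\top Q\to I,\quad Q^\top MQ\to\tfrac12I,\quad Q^\top M(Qv)_+\to\tfrac14v,\quad(Qv)_+^\top(Qv')_+\to\E[(q^\top v)_+(q^\top v')_+].
\]
The convergence in probability is uniform over bounded $v,v'$, because these maps are uniformly Lipschitz there when $\|Q\|\le2$.

The last limit is a continuous function of the Gram matrix of $v,v'$. It halves squared norms, and it sends an orthonormal pair to a pair at squared distance $1-1/\pi$. It also shrinks squared distances by a factor of at most $4$, because $z_+=z/2+|z|/2$ and odd and even functions of $q$ are orthogonal. Compose these limits over the $D-1$ upper layers, with $m_1$ fixed. Up to errors that are arbitrarily small with high probability, uniformly over orthonormal pairs $v,v'$,
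\[
P_0P_0^\top=\chi M^1,\qquad P_0\Psi_0(v)=\chi^2M^1v,\qquad\|\Psi_0(v)\|^2=\chi,\qquad\Psi_0(v)^\top\Psi_0(v')\le\chi\kappa.
\]

Given $P_0$, we have $g_0\sim N(0,P_0P_0^\top)$. Under the limiting law $N(0,\chi M^1)$, the ratio $\|\xi_y\|^2/m_1$ tends to $\chi/4$ in probability as $m_1\to\infty$. With the positive homogeneity of $\Psi_0$ and a chi-square bound for $A_0$, this gives (a)--(c).

For (d), condition on $g_0$ and on all parameters other than $A_0$. Then $F(\xi_y)$ is Gaussian. Its mean is $(P_0\psi_y)^\top(P_0P_0^\top)^\dagger g_0$, and its variance is at most $\|\psi_y\|^2\le C\Gamma^2$. The range of $P_0$ lies in that of $M^1$, so the pseudoinverse tends to $\chi^{-1}M^1$. The mean therefore approaches $\chi\,\xi_y^\top g_0=-y\chi\|\xi_y\|^2$. The fluctuation has order $\Gamma$, which is $o(\Gamma^2)$ as $m_1\to\infty$.

For (e), condition on the matrices $Q_0^t$, with $\|Q_0^t\|\le2$. Then $F$ is a centered Gaussian process whose increments have standard deviation at most $C\|v-v'\|$. The ball of radius $2\Gamma$ in $\R^{m_1}$ has a $t$-net of size at most $(6\Gamma/t)^{m_1}$ for $t\le\Gamma$. Dudley's entropy bound for the modulus of continuity~\citep[Corollary~2.2.8]{vw} shows that the expected supremum of the increments in (e) is at most
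\[
C\int_0^{\varepsilon_1\Gamma}\sqrt{m_1\log(6\Gamma/t)}\,dt\le C\Gamma^2\varepsilon_1\sqrt{\log(1/\varepsilon_1)}.
\]
Markov's inequality gives (e) for small $\varepsilon_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Choose $\beta\in(0,1)$ so that, with probability at least $1-\delta/2$, every initial bias has absolute value in $[3\beta,1/\beta]$ and $\|W_0x_i\|\le s/\beta$ for all $i$. This choice does not depend on $s$ or $d$. We work on this event and on that of Lemma~\ref{lem:reluinit}. Below, $O(\cdot)$, $\Theta(\cdot)$ and $o(\cdot)$ refer to $c\to0$ with the earlier parameters, $n$, $\ell$ and $\rho$ fixed. They are uniform over steps, batches and initializations in this event.

\emph{The invariants.} We compare SAM with a process described by two numbers $u_+$ and $u_-$, which start at zero. Put
\[
\hat A:=A_0+\chi^{-2}(u_+\psi_+-u_-\psi_-),\qquad\hat g:=(1-u_-)\xi_--(1-u_+)\xi_+.
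\]
Let $E:=\|A-\hat A\|$ and $\Delta:=\max_t\|Q^t-Q_0^t\|$. We prove by induction that at every step:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(I1)] $0\le u_\pm\le1/2$;
\item[(I2)] $E\le\Gamma$, $\sqrt{m_D}\,\Delta\le\Gamma$, and $\|g-\hat g\|\le\Gamma/4$;
\item[(I3)] every $z_i^1$, and every $b^t$ with $t\ge2$, is within $\beta$ of its initial value.
\end{enumerate}
These hold initially. For small $\varepsilon$ they imply $\|Q^t\|\le3$, $\|A\|\le3\sqrt{m_D}$ and $\Gamma/4\le\|g\|\le2\Gamma$. Thus $\|a\|\le3s$ and $\|V^t\|\le3s\sqrt{m_t/m_{t-1}}$. For small $s$, it follows that $\|z_i^t-b_0^t\|\le2\beta$ for all $i,t$ and that $|h_\theta(x_i)|\le\delta$. So every example has the activation patterns $M^t$, with all preactivations at least $\beta$ in absolute value. Also $p_i\ge-\ell'(1/2)>0$.

\emph{One step.} Suppose the invariants hold at the current step, and let $N:=B\|\nabla f_I(\theta)\|$. Then
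\[
N^2=(d+1)\varsigma^2\|g\|^2\sum_{i,l\in I}K_{il}\,p_ip_ly_iy_l+O(1)=\Theta(d),
\]
where the term $O(1)$ comes from the parameters above the first layer. The ascent step therefore moves those parameters by $O(d^{-1/2})$. With $\lambda:=\rho(d+1)\varsigma/N=\Theta(\sqrt d)$, it replaces $z_i^1$, for $i\in I$, by
\[
z_i^1-\lambda\sum_{l\in I}K_{il}\,p_ly_l\,g=\lambda p_i\big(-y_ig+o(1)\big).
\]
Put $v_i:=(-y_ig)_+$, $\tau_i:=\varsigma m_Ds^{-2}\eta\lambda p_ir_i/B$ and $\tau:=\sum_{i\in I}\tau_i$. Then $\tau=O(\eta\sqrt d)=o(1)$. Since the biases are $o(\lambda)$, positive homogeneity of the ReLU gives
\begin{equation}\label{eq:relustep}
q_i^+=\varsigma\lambda p_i\big(y_iA^\top\Psi(v_i)+o(1)\big),\qquad A_{k+1}=A+\sum_{i\in I}\tau_i\big(y_i\Psi(v_i)+o(1)\big).
\end{equation}
At $\theta^+$, the gradient of $h(x_i)$ with respect to $V^t$ is an outer product. Its backpropagated factor has norm at most $Cs^{D-t+1}\sqrt{m_D/m_t}$. Its activation factor has norm at most $C\lambda p_i\Gamma s^{t-2}\sqrt{m_{t-1}/m_1}$. Hence
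\begin{equation}\label{eq:Qstep}
\sqrt{m_D}\,\|Q_{k+1}^t-Q^t\|\le C\,\frac{m_{t-1}}{m_t}\,\Gamma\tau\le C\varepsilon\Gamma\tau.
\end{equation}
The quantities in (I3) move by $O(\eta\bar r)=o(1)\,\tau$.

We update the comparison process by
\[
u_y\leftarrow u_y+\chi^2(1-u_y)\sum_{i\in I:\,y_i=y}\tau_i.
\]
With $\hat v_i:=(-y_i\hat g)_+=(1-u_{y_i})\xi_{y_i}$, this says that
\begin{equation}\label{eq:shadow}
\hat A_{k+1}=\hat A+\sum_{i\in I}\tau_iy_i\Psi_0(\hat v_i).
\end{equation}

\emph{Preserving \textup{(I2)} and \textup{(I3)}.} Suppose the invariants hold through step $k$. Each of these steps raises $u_++u_-$ by at least $\chi^2\tau/2$. By (I1) and $\tau=o(1)$, the sum of $\tau$ over steps $0,\dots,k$ is therefore at most $C$. This gives (I3) at step $k+1$. By \eqref{eq:Qstep}, it also gives $\sqrt{m_D}\,\Delta\le C\varepsilon\Gamma$ through step $k+1$.

We have $\|P-P_0\|\le C\Delta$ and $\|\Psi(v)-\Psi_0(v)\|\le C\Delta\|v\|$. One step changes $A$ and $u_\pm$ by $o(1)$. So through step $k+1$, part (b) of Lemma~\ref{lem:reluinit} gives
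\[
\|g-\hat g\|\le\|P-P_0\|\,\|A\|+\|P_0\|E+\|P_0\hat A-\hat g\|\le C(E+\varepsilon\Gamma).
\]
Since $\|v_i-\hat v_i\|\le\|g-\hat g\|$, comparing \eqref{eq:relustep} with \eqref{eq:shadow} shows that each step raises $E$ by at most $C\tau(E+\varepsilon\Gamma)$. The discrete Gr\"onwall inequality yields
\begin{equation}\label{eq:track}
E+\sqrt{m_D}\,\Delta+\|g-\hat g\|\le C\varepsilon\Gamma
\end{equation}
through step $k+1$. For small $\varepsilon$ the right side is at most $\varepsilon_1\Gamma$, which proves (I2).

\emph{Preserving \textup{(I1)}.} At step $k$, take $i\in I$ with label $y$ and write
\[
A^\top\Psi(v_i)=F(v_i)+(A-A_0)^\top\Psi_0(v_i)+A^\top(\Psi-\Psi_0)(v_i).
\]
Apply (e) to the first term. Apply \eqref{eq:track} and $\|\hat A-A_0\|\le C\Gamma$ to the other two. Then use (c) and (d). This gives
\begin{align*}
yA^\top\Psi(v_i)&\ge y\hat A^\top\Psi_0(\hat v_i)-\big(\tfrac1{200}+C\varepsilon\big)\Gamma^2\\
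&\ge(1-u_y)\Big[\frac{u_y-\kappa u_{-y}}\chi-\chi\Big]\Gamma^2-\big(\tfrac1{200}+C\varepsilon\big)\Gamma^2.
\end{align*}
Suppose $u_y\ge1/2-\chi/20$. Since $u_{-y}\le1/2$ and $\chi\le1/2$, the bracket is at least
\[
\frac{1-\kappa}{2\chi}-\frac1{20}-\frac12=\frac9{20}-\frac1\pi>\frac18.
\]
Hence $yA^\top\Psi(v_i)\ge\Gamma^2/20$ for small $\varepsilon$. By \eqref{eq:relustep}, $q_i^+\ge1$ for small $c$, so $r_i=0$. This holds for every example of label $y$ in the batch, and so $u_y$ does not move. If instead $u_y<1/2-\chi/20$, then its increment is $o(1)$ and it stays below $1/2$. This proves (I1), which completes the induction and proves part (ii).

\emph{The limit.} The sum of $\tau$ over all steps is finite, so $\sum_k\bar r_k<\infty$. Each update is at most a fixed multiple of $\bar r_k$, so the iterates converge. The lower bounds on $N$ and on the absolute values of the preactivations pass to the limit. Thus every $f_I$ is $C^1$ near $\theta_\infty$ with nonzero gradient, and $f_I^{\SAM}$ is continuous there.

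For fixed $d$ the margins $q_i^+$ are bounded, and $\ell(q_i^+)\le r_i(1-q_i^+)$. So $f_{I_k}^{\SAM}(\theta_k)\to0$, and $f_I^{\SAM}(\theta_\infty)=0$ for every batch that occurs infinitely often. At $\theta_\infty^+$, all margins in such a batch are at least $1$, where $\ell'=0$. Since the network is locally Lipschitz in $\theta$, the function $f_I$ is differentiable at $\theta_\infty^+$ with zero gradient. This proves part (i).
\end{proof}

\end{document}
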